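# Understanding the Role of the Sampler in Scaled Cross-Entropy: Catalogue-Free and Minimax Bounding Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. showed that a loss computed from $K$ uniformly sampled items bounds $-\log\mathrm{NDCG}$ with a probability governed by $Kr_+/N$, where $r_+$ is the rank of the target and $N$ is the number of items. For a highly ranked target, this says little unless a constant fraction of the catalogue is sampled.

We remove the dependence on $N$. For inner-product models with inverse temperature $B$ and arbitrary item biases, sampling from the softmax of one anchor query gives failure probability at most $\exp(-\frac K8\min\{\frac1{1+B},Ae^{-B}\})$. Here $A$ has order $r_+/\log r_+$ when the normalizing term is estimated without bias. We then determine, up to absolute constants, how many negatives the best query-independent sampler needs as a function of rank, dimension, temperature and catalogue size. The answer is the smaller of $N/r_+$ and a Gaussian capacity of the unit ball. We also show that one sample can serve all queries simultaneously.

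## 1 Introduction

Recommender systems select a few items from catalogues that may contain hundreds of millions. Cross-entropy is a natural training loss for this task because it bounds the negative logarithms of Normalized Discounted Cumulative Gain (NDCG) and Reciprocal Rank (RR) [4]. Its normalizing term involves every item, so it is usually estimated from a sample, and the bound may then fail.

Xu et al. [1] estimated the probability that the bound survives, in particular for their Scaled Cross-Entropy (SCE). Their theorem and its successors [2, 3] count the sampled items whose scores exceed a threshold. Any guarantee for SCE obtained by counting the items that outrank the target requires $K\gtrsim N/r_+$. It is therefore weakest at the top of the list, where the metrics are most sensitive.

This paper determines when that requirement can be avoided, and by how much.

- **The catalogue size can be replaced by a gap between scores.** For arbitrary scores, we bound the failure probability through the difference between the largest and the average corrected score. For inner-product models, one explicit proposal makes this gap at most $B$ for every query. The resulting exponent has the optimal leading constant when $1\ll A\ll e^B/(1+B)$.

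- **The optimal number of negatives is a capacity.** Failure probability $\delta$ requires, and is achieved by, $\Theta(\min\{N/r_+,\mathsf C_A(d,B)\}\log\frac1\delta)$ independent negatives. At constant confidence, the lower bound also covers dependent samples and arbitrary weights.

- **One draw can serve every query.** The guarantee then remains valid when the query embeddings are fitted to the sampled negatives.

As a baseline, we also compute the exact worst-case probabilities under uniform sampling. They show that the SCE estimate in [1] is incorrect for large scaling weights.

## 2 Related Work

**Sampled losses and ranking metrics.** Bruch et al. [4] related cross-entropy to NDCG and RR, and [6, 7] study ranking properties of softmax-type losses. Three works are closest to ours: 1) Xu et al. [1] gave bounding probabilities for four sampled losses; 2) their later paper [2] gives a valid and revised estimate for SCE; 3) Di Teodoro et al. [3] derived probabilistic bounds for BPR, binary cross-entropy and categorical cross-entropy. We optimize the sampler as well, obtain bounds free of $N$, and prove matching lower bounds.

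**Estimating the normalizing term.** Importance-weighted softmax losses are standard [5, 9]. Kernel and hashing methods [8, 9, 10] adapt the sampler to each query. Our lower bounds do not apply to them, since we keep the query-independent sampling of [1]. Designing one proposal for a whole family of queries is the idea behind sensitivity sampling [11].

For centered embeddings without biases, Jensen's inequality bounds each softmax probability by $e^B/N$, so a sample size of order $e^B$ is folklore in that case. Sizes $e^{B+o(B)}$, with dimension factors, also appear for attention coresets [12]. Our results need no centering and identify the joint dependence on rank and dimension.

**Borrowed tools.** The anchor is a proximal point in the sense of Moreau [13]. Passing from a query–item pair to its midpoint is Minty's device [14], which is also used in entropic optimal transport [15]. The exponent $d/2$ below parallels Dudley's approximation of convex bodies [16]. Our capacity is a maximum diversity in the sense of Leinster and Meckes [17]. The simultaneous bound uses the Gaussian perturbation argument of PAC-Bayesian margin bounds [18].

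## 3 Preliminaries

Let $\mathcal I$ be a set of $N$ items. A query $q$ assigns scores $s_v=s_{qv}$. Write
$$Z(q)=\sum_v e^{s_{qv}},\qquad p_q(v)=e^{s_{qv}}/Z(q).$$
The target $v_+$ has score $s_+$ and rank $r_+=|\{v:s_v\ge s_+\}|$, and $\ell_{\rm CE}=-\log p_q(v_+)$.

Let $D(r)$ be the reciprocal of the metric, so $D(r)=\log_2(1+r)$ for NDCG and $D(r)=r$ for RR. The *bounding probability* of a sampled loss $\ell$ is the probability that
$$\log D(r_+)\le \ell. \tag{1}$$
We say that the loss *fails* when (1) is false.

**Losses.** Draw $v_1,\dots,v_K$ independently from a proposal $Q$ on $\mathcal I$. As in [1], the target may be drawn. For a *scale* $\gamma>0$, put
$$\hat Z=\frac1K\sum_{i=1}^K\frac{e^{s_{v_i}}}{Q(v_i)},\qquad \ell_{Q,\gamma}=\log\bigl(1+\gamma e^{-s_+}\hat Z\bigr). \tag{2}$$
For the uniform proposal $U$, this is SCE with weight $\alpha=\gamma N/K$. Jensen's inequality gives $\mathbb E\,\ell_{Q,\gamma}\le\ell_{\rm CE}+\log(1+\gamma)$. We compare samplers at equal $\gamma$, so that none gains by merely inflating the loss.

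The other uniformly sampled losses in [1] are
$$\ell_{\rm IS}=\log\sum_i e^{s_{v_i}-s_+},\qquad \ell_{\rm NCE}=\log(1+e^{-s'_+})+\sum_i\log(1+e^{s'_{v_i}}).$$
Here $s'$ is $s$ shifted by a constant, and $\ell_{\rm NEG}$ is the case $s'=s$.

**Slack.** The loss (2) never fails at rank one, so assume $r_+\ge2$. Define
$$A(r)=\frac{\gamma r}{D(r)-1}.$$
For NDCG, $A(r)\ge3\gamma$ for all integers $r\ge2$, and $A(r)\sim\gamma r/\log_2r$. For RR, $A(r)>\gamma$. Our hypothesis $A\ge2$ therefore holds at every rank with $\gamma=1$ for NDCG and with $\gamma=2$ for RR.

**Models.** For $B>0$, a *$(d,B)$-model* has scores
$$s_{qv}=B\langle q,u_v\rangle+b_v.$$
The item embeddings $u_v$ lie in the closed unit ball of $\mathbb R^d$, the queries range over that ball, and the biases $b_v$ are arbitrary. Every inner-product recommender with bounded query embeddings has this form after rescaling. A proposal may depend on the model, but not on the query or the target.

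**Table 1.** Failure probabilities of (2). Here $m=\lceil\log_2(1+r_+)\rceil$ and $\mathsf H=\min\{N/r_+,\mathsf C_A(d,B)\}$. The last row suppresses a constant prefactor.

| Proposal | Scores | Failure probability |
|---|---|---|
| Uniform, for NDCG [2] | arbitrary | $\le\lceil m/\alpha\rceil(1-r_+/N)^{\lfloor K/\lceil m/\alpha\rceil\rfloor}$ |
| Uniform (Proposition 1) | worst case | $=\mathbb P\bigl(1+\alpha\,\mathrm{Bin}(K,r_+/N)<D(r_+)\bigr)$ |
| Full support (Theorem 2a) | arbitrary, gap $\Delta$ | $\le\exp(-\frac K8\min\{\frac1{1+\Delta},Ae^{-\Delta}\})$ |
| Anchored (Theorem 2b) | $(d,B)$-model | $\le\exp(-\frac K8\min\{\frac1{1+B},Ae^{-B}\})$ |
| Optimal (Corollary 6) | worst $(d,B)$-model | $\exp(-\Theta(K/\mathsf H))$ |

## 4 The Role of the Sampler in Bounding Ranking Metrics

We first find the limit of arguments that use only the rank, and then go beyond it. The proofs are in Appendix A.

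### 4.1 Revisiting Uniform Sampling

**Proposition 1.** *Let $\xi\sim\mathrm{Bin}(K,r/N)$ with $r\ge2$. Under uniform sampling, the minimum bounding probability over all scores with $r_+=r$ is $\mathbb P(\varphi(\xi)\ge D(r))$, where*
$$\varphi_{\rm SCE}(j)=1+\alpha j,\qquad \varphi_{\rm IS}(j)=j,\qquad \varphi_{\rm NCE}(j)=\varphi_{\rm NEG}(j)=\frac{(j+1)^{j+1}}{j^j},$$
*with $0^0=1$.*

This is the exact form of the counting argument in [1, 2, 3]. It has two consequences.

1. Whatever the weight $\alpha$, the worst-case bounding probability is at most $Kr/N$.
2. For $r_+\le2^{2^m}-1$, the SCE theorem of [1] asserts probability at least $1-\frac{2^m}{\alpha}(1-r_+/N)^{\lfloor\alpha K/2^m\rfloor}$. Take $r_+=2$, $m=1$, $\alpha=K=100$ and $N=20033$. The asserted value exceeds $0.98$, whereas the true minimum is below $0.01$. The proof rounds a threshold down instead of up. The estimate in [2] does not have this problem.

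### 4.2 Anchoring the Sampled Normalizing Term

Items scored below the target also contribute to (2). To measure their contribution, let $Q$ have full support and define the corrected scores and their *gap* by
$$\tilde s_v=s_v-\log Q(v),\qquad \Delta=\max_v\tilde s_v-\mathbb E_{v\sim Q}\,\tilde s_v.$$
For a $(d,B)$-model, define the *anchor*
$$q_*=\arg\min_{q\in\mathbb R^d}\Bigl\{\log Z(q)+\frac B2\|q\|^2\Bigr\}. \tag{3}$$
We call $p_{q_*}$ the *anchored proposal*.

**Theorem 2.** *Suppose that $A=A(r_+)\ge2$.*

*(a) For arbitrary scores and any proposal with full support, (1) holds for $\ell_{Q,\gamma}$ with probability at least*
$$1-\exp\Bigl(-\frac K8\min\Bigl\{\frac1{1+\Delta},\,Ae^{-\Delta}\Bigr\}\Bigr).$$

*(b) In a $(d,B)$-model, the anchored proposal has $\Delta\le B$ for every query.*

*(c) In a $(d,B)$-model, the mixture $Q=\frac12(U+p_{q_*})$ gives probability at least*
$$1-\exp\Bigl(-\frac K{16}\max\Bigl\{\frac{r_+}N,\ \min\Bigl\{\frac1{1+B},\,Ae^{-B}\Bigr\}\Bigr\}\Bigr).$$

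Part (a) applies to the original SCE with its uniform sampler. In that case, $\Delta$ is the largest score minus the mean score. Part (b) uses one proposal for all queries, ranks and scales. For NDCG with $\gamma=1$, it replaces $N$ in the requirement $K\gtrsim N/r_+$ by $e^B\log_2(1+r_+)$, down to a floor of order $1+B$ samples. Part (c) retains the old exponent as well, up to a constant.

Anchoring matters even without biases. Place $r$ items, including the target, at a unit vector $u$ and the others at $-u$. For $q=u$, every uniform sample that misses the first group fails whenever
$$N/r<e^{2B}/A. \tag{4}$$
Uniform sampling can thus need order $e^{2B}/A$ negatives, while anchoring needs order $\max\{1+B,e^B/A\}$.

**Proposition 3.** *Let $A=A(r)\to\infty$ and $A(1+B)e^{-B}\to0$. At rank $r$, the anchored proposal has failure probability at most $\exp(-(1-o(1))KAe^{-B})$, uniformly in $K$.*

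*Conversely, for each integer $2\le L<e^B/A$ there is an $(L,B)$-model without biases in which every proposal fails, for some query and target of rank $r$, with probability at least*
$$(1-ALe^{-B})(1-1/L)^K.$$

Taking $L=\lceil e^B/A\rceil-1$ shows that $Ae^{-B}$ is asymptotically the best dimension-free decay rate per sample.

### 4.3 The Optimal Number of Negative Samples

In low dimension, fewer samples suffice. Let $k(x,y)=e^{-B\|x-y\|^2/2}$ and define the *capacity*
$$\mathsf C_A(d,B)=\Bigl(\min_\nu\iint\min\{1,Ak(x,y)\}\,d\nu(x)\,d\nu(y)\Bigr)^{-1}. \tag{5}$$
The minimum is over probability measures on the unit ball of $\mathbb R^d$, and is attained by weak compactness. Throughout, $c=1/2160$; this constant is not optimized.

**Theorem 4.** *For every $(d,B)$-model and every $A\ge2$, there is a proposal under which each query and target with $A(r_+)\ge A$ has bounding probability at least*
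$$1-\exp\bigl(-cK/\mathsf C_A(d,B)\bigr).$$

For the converse we also allow more general methods. A *scheme with budget $K$ and scale $\gamma$* is a random vector $W\in[0,\infty)^{\mathcal I}$, chosen without seeing the query or target, such that
$$\mathbb E\,|\{v:W_v>0\}|\le K,\qquad \mathbb E\sum_vW_ve^{s_{qv}}\le\gamma Z(q)\quad\text{for all }q.$$
Its loss is $\log(1+\sum_vW_ve^{s_v-s_+})$. This includes (2), sampling without replacement, stratified sampling and deterministic weighted subsets.

**Theorem 5.** *Let $r\ge2$, $A=A(r)\ge2$ and $\mathsf H=\min\{N/r,\mathsf C_A(d,B)\}\ge32$. There is a $(d,B)$-model with $N$ items such that:*

*(a) for every proposal, some query and target of rank $r$ has failure probability at least $\frac49e^{-48K/\mathsf H}$;*

*(b) for every scheme with budget $K$ and scale $\gamma$, some query and target of rank $r$ has bounding probability at most $\frac5{16}+24K/\mathsf H$.*

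Theorems 2(c), 4 and 5(a) together give the minimax sample size.

**Corollary 6.** *Assume the hypotheses of Theorem 5, and let $0<\delta\le1/3$. Let $K^*$ be the least $K$ for which every $(d,B)$-model with $N$ items has a proposal that fails with probability at most $\delta$ on each query and target of rank $r$. Then, with absolute implied constants,*
$$K^*=\Theta\Bigl(\min\Bigl\{\frac Nr,\ \mathsf C_A(d,B)\Bigr\}\log\frac1\delta\Bigr).$$

The capacity can be estimated explicitly.

**Proposition 7.** *For $A\ge2$,*
$$\frac{e^{B-B^2/(2d)}}A\le\mathsf C_A(d,B)\le\max\Bigl\{1+B,\frac{e^B}A\Bigr\},$$
$$\Bigl(\frac{B}{2(d+\log A)}\Bigr)^{d/2}\le\mathsf C_A(d,B)\le\Bigl(1+\sqrt{\frac{8B}{\log A}}\Bigr)^d.$$

Three regimes follow.

1. If $d\ge B^2$ and $A\le e^B/(1+B)$, the capacity has order $e^B/A$. The explicit mixture in Theorem 2(c) is then minimax optimal up to a constant.
2. For fixed $d$, the capacity has order $(1+B/\log A)^{d/2}$, which is polynomial in $B$.
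3. As $B\to\infty$, the capacity diverges. Without control of the scores, no query-independent scheme improves on the order $N/r$.

### 4.4 Sharing One Sample Among All Queries

The preceding bounds, like those of [1, 2], fix the query before the sample is drawn. This restriction can be removed. Put
$$\Gamma=\frac{d+1}2\log\Bigl(1+\frac{200B^2}{d+1}\Bigr)\le100B^2.$$

**Theorem 8.** *Fix a $(d,B)$-model and $A\ge2$, and use the proposal constructed for Theorem 4. With probability at least*
$$1-\exp\bigl(\Gamma-cK/\mathsf C_A(d,B)\bigr),$$
*inequality (1) holds simultaneously for all queries and targets with $A(r_+)\ge A$. The same holds for the anchored proposal, with $\max\{1+B,e^B/A\}$ in place of $\mathsf C_A(d,B)$.*

The query encoder may therefore be fitted to the sample in any way. The item embeddings and biases must be fixed before the draw.

### 4.5 Computational Complexity

The Hessian in (3) lies between $BI$ and $(B+B^2)I$. Gradient descent thus finds the anchor within distance $\varepsilon$ in $O((1+B)\log\frac1\varepsilon)$ steps, each costing one full softmax, or $O(Nd)$. This work is shared by all queries. Each loss evaluation then costs $O(Kd)$, as for SCE.

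An error $\varepsilon$ in the anchor changes each proposal probability by a factor of at most $e^{2B\varepsilon}$. By Lemma 9, the exponent in Theorem 2 loses at most that factor. If training changes every score by at most $\varepsilon$, the gap under the old proposal grows by at most $2\varepsilon$.

The proposal in Theorem 4 comes from a minimax argument, and we do not give an efficient algorithm for it.

## 5 Numerical Illustration

The figures here are evaluations of the bounds; we report no training experiments.

Take NDCG with $N=10^8$, $B=10$, $\gamma=4$ and $r_+=10$. Then $A\approx16.26$ and $e^B/A\approx1354$. By Theorem 2, $5\times10^4$ anchored negatives give bounding probability at least $0.99$ in every such model.

Condition (4) holds for these values. In that example, $5\times10^4$ uniform negatives give probability at most $0.005$, and reaching $0.99$ takes more than $4.6\times10^7$. For small catalogues with $N/r_+\le\mathsf C_A(d,B)$, Theorem 5 rules out any worst-case gain beyond a constant.

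## 6 Conclusion

The ratio $N/r_+$ is the correct sample size for SCE when nothing but the rank is known. For inner-product models, the correct size is the minimum of that ratio and the capacity (5). In high dimension, one anchor query attains it throughout the range $2\le A\le e^B/(1+B)$. It remains open whether one efficiently computable proposal attains the capacity bound in every dimension and at every rank.

## References

[1] C. Xu, Z. Zhu, J. Wang, J. Wang, W. Zhang. Understanding the role of cross-entropy loss in fairly evaluating large language model-based recommendation. arXiv:2402.06216, 2024.

[2] C. Xu, Z. Zhu, M. Yu, J. Wang, J. Wang, W. Zhang. Are LLM-based recommenders already the best? Simple scaled cross-entropy unleashes the potential of traditional sequential recommenders. arXiv:2408.14238, 2024.

[3] G. Di Teodoro, F. Siciliano, N. Tonellotto, F. Silvestri. A theoretical analysis of recommendation loss functions under negative sampling. arXiv:2411.07770, 2024.

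[4] S. Bruch, X. Wang, M. Bendersky, M. Najork. An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. ICTIR, 2019.

[5] Y. Bengio, J.-S. Senécal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. IEEE Trans. Neural Networks 19, 2008.

[6] J. Wu et al. On the effectiveness of sampled softmax loss for item recommendation. arXiv:2201.02327, 2022.

[7] Y. Pu, D. Lian, E. Chen. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.

[8] G. Blanc, S. Rendle. Adaptive sampled softmax with kernel based sampling. ICML, 2018.

[9] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, S. Kumar. Sampled softmax with random Fourier features. NeurIPS, 2019.

[10] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS, 2019.

[11] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.

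[12] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. Preprint, 2026.

[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93, 1965.

[14] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.

[15] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. Calc. Var. PDE 62, 2023.

[16] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.

[17] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. Entropy 18, 2016.

[18] D. McAllester. Simplified PAC-Bayesian margin bounds. COLT, 2003.

[19] M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.

## A Proofs

### A.1 Proof of Proposition 1

Let $\xi$ count the samples with score at least $s_+$. Dropping the other terms gives $e^\ell\ge\varphi(\xi)$ for SCE and IS. For NCE and NEG, put $x=e^{s'_+}$. Then
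$$e^\ell\ge(1+1/x)(1+x)^\xi\ge\varphi(\xi).$$
The middle expression is minimized at $x=1/\xi$ when $\xi\ge1$, and has infimum $1$ when $\xi=0$. This proves the lower bound on the probability.

Each $\varphi$ is increasing and unbounded, with $\varphi(0)<D(r)$. Let $j$ be the largest integer with $\varphi(j)<D(r)$. Give $r$ items, including the target, a common score. For NCE and NEG, choose it so that $x=1/j$, or so that $1+1/x<D(r)$ if $j=0$. When all other scores are sufficiently negative, every sample with $\xi\le j$ fails. ∎

### A.2 Proofs of Theorem 2 and Proposition 3

We begin with two lemmas. For distributions $p$ and $Q$, define
$$\mathcal E_A(p,Q)=\sup_{t\ge0}\Bigl\{\sum_{v:Q(v)>0}Q(v)\bigl(1-e^{-tp(v)/Q(v)}\bigr)-\frac tA\Bigr\}.$$

**Lemma 9.** *Let $0<A\le A(r_+)$. Let $p$ be either $p_q$ or the uniform distribution on $\{v:s_v\ge s_+\}$. Failure of (2) implies*
$$\frac1K\sum_i\frac{p(v_i)}{Q(v_i)}<\frac1A, \tag{6}$$
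*and (6) has probability at most $e^{-K\mathcal E_A(p,Q)}$. Moreover, if $Q\ge\beta Q'$ pointwise with $\beta>0$, then $\mathcal E_A(p,Q)\ge\beta\,\mathcal E_A(p,Q')$.*

*Proof.* Failure is equivalent to
$$\frac1K\sum_i\frac{e^{s_{v_i}-s_+}}{r_+Q(v_i)}<\frac1{A(r_+)}.$$
Both choices of $p$ satisfy $p(v)\le e^{s_v-s_+}/r_+$; for $p_q$, this is because $Z\ge r_+e^{s_+}$. This gives (6).

With $w=p/Q$, Markov's inequality bounds the probability of (6) by
$$e^{tK/A}(\mathbb E_Qe^{-tw})^K\le\exp\bigl(-K[\mathbb E_Q(1-e^{-tw})-t/A]\bigr).$$
Finally, $x\mapsto x(1-e^{-y/x})$ is nonnegative and nondecreasing on $x>0$ for each $y\ge0$. Comparing the parameter $\beta t$ for $Q$ with $t$ for $Q'$ proves the last claim. ∎

**Lemma 10.** *If $z\ge0$ is a random variable with $\mathbb Ez\le\Delta$, and $a>0$, then*
$$\mathbb E\min\{1,ae^{-z}\}\ge\min\Bigl\{\frac1{1+\Delta},\,ae^{-\Delta}\Bigr\}.$$

*Proof.* Call the right side $h$. Since $z\ge0$, we have $h(1+\Delta-z)\le1$. Also $h(1+\Delta-z)\le he^{\Delta-z}\le ae^{-z}$. Take expectations. ∎

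**Proof of Theorem 2(a).** For $v\sim Q$, put
$$z=\max_{v'}\tilde s_{v'}-\tilde s_v,\qquad Y=e^{-z},\qquad \bar y=\mathbb EY.$$
Then $\mathbb Ez=\Delta$, $0<Y\le1$ and $p_q/Q=Y/\bar y$.

Fix $0<\varepsilon\le1/2$ and set $\theta=(1-\varepsilon)A\ge1$. Choosing $t=\theta\bar y$ gives
$$\mathcal E_A(p_q,Q)\ge\mathbb Eg(Y),\qquad g(y)=1-e^{-\theta y}-\theta y/A.$$
The function $g$ is concave, with
$$g(0)=0,\qquad g(\varepsilon/\theta)\ge\varepsilon\Bigl(1-\frac\varepsilon2-\frac1A\Bigr),\qquad g(1)=\varepsilon-e^{-\theta}.$$
Let $\kappa=\min\{1-\varepsilon/2-1/A,\ 1-e^{-\theta}/\varepsilon\}$. By concavity, $g(y)\ge\kappa\varepsilon\min\{1,\theta y/\varepsilon\}$ on $[0,1]$. Whenever $\kappa\ge0$, Lemma 10 yields
$$\mathcal E_A(p_q,Q)\ge\kappa\min\Bigl\{\frac\varepsilon{1+\Delta},\ (1-\varepsilon)Ae^{-\Delta}\Bigr\}. \tag{7}$$
For $\varepsilon=1/2$, we have $\kappa\ge\min\{1/4,1-2/e\}=1/4$. Apply Lemma 9. ∎

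**Proof of Theorem 2(b).** The objective in (3) is strongly convex. Its gradient vanishes at the minimizer, so
$$\sum_vp_{q_*}(v)u_v=-q_*.$$
Under $Q=p_{q_*}$, the corrected score is $B\langle q-q_*,u_v\rangle$ plus a constant. Using $\langle x,y\rangle\le\|x+y\|^2/4$, we obtain
$$\Delta=B\max_v\langle q-q_*,u_v+q_*\rangle\le\frac B4\max_v\|q+u_v\|^2\le B.\qquad∎$$

**Proof of Theorem 2(c).** Let $p$ be uniform on $\{v:s_v\ge s_+\}$. Taking $t=(r_+/N)\log2$ gives
$$\mathcal E_A(p,U)\ge\frac{r_+}N\cdot\frac{1-\log2}2\ge\frac{r_+}{8N}.$$
By (7) and part (b), $\mathcal E_A(p_q,p_{q_*})\ge\frac18\min\{1/(1+B),Ae^{-B}\}$. Apply Lemma 9 with $\beta=1/2$ to each estimate and keep the better one. ∎

**Proof of Proposition 3.** Fix $\varepsilon$ in (7) and use $\Delta\le B$. In the stated limit, $\kappa\to1-\varepsilon/2$, and eventually $(1-\varepsilon)Ae^{-B}\le\varepsilon/(1+B)$. Since $\varepsilon$ is arbitrary, the upper bound follows.

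For the converse, place $r$ items at each of $L$ orthonormal vectors. Some group has proposal mass at most $1/L$. Use its vector as the query and one of its items as the target, which then has rank $r$. The sample misses this group with probability at least $(1-1/L)^K$. Conditionally on that event, $\gamma e^{-s_+}\hat Z$ has mean at most
$$\frac{\gamma r(L-1)e^{-B}}{1-1/L}=ALe^{-B}(D(r)-1).$$
By Markov's inequality, the conditional failure probability is at least $1-ALe^{-B}$. ∎

### A.3 Proof of Theorem 4

Call a proposal $Q$ *$(M,a)$-covering* if, for every query $q$,
$$F(Q,q):=\sum_v\min\{MQ(v),\,ap_q(v)\}\ge1.$$

**Lemma 11.** *Let $A\ge2$, $a=3A/4$ and $M=36\,\mathsf C_A(d,B)$. Every $(d,B)$-model has an $(M,a)$-covering proposal.*

*Proof.* By the minimax theorem [19], maximization and minimization commute for a separately continuous concave–convex function on a product of compact convex sets. We apply it to $\int F(Q,q)\,d\pi(q)$, where $\pi$ ranges over probability measures on the unit ball. This function is concave in $Q$ and linear in $\pi$. It therefore suffices to find, for each $\pi$, a proposal that makes the integral at least $1$.

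Fix $\pi$, and put $\bar p=\int p_q\,d\pi(q)$ and $w(q,v)=p_q(v)/\bar p(v)$. Suppose for a contradiction that
$$V:=\int F(\bar p,q)\,d\pi(q)=\mathbb E_{\pi\otimes\bar p}\min\{M,aw\}<1.$$

*Step 1: many matched pairs have large $w$.* Let $J$ be the law of $(q,v)$ when $q\sim\pi$ and $v\sim p_q$. Its marginals are $\pi$ and $\bar p$, and its density with respect to their product is $w$. Call a pair *good* if $w(q,v)\ge2M/3$. Since $a\ge3/2$, every other pair satisfies $w\le\frac23\min\{M,aw\}$. Hence
$$J(\text{good})\ge1-\tfrac23V>\tfrac13.$$

*Step 2: compare the midpoints of two pairs.* Draw $(q,v)$ and $(q',v')$ independently from $J$. The points $x=(q+u_v)/2$ and $x'=(q'+u_{v'})/2$ lie in the unit ball. The biases, the normalizing terms and $\bar p$ all cancel in the cross ratio, so
$$\frac{w(q,v')\,w(q',v)}{w(q,v)\,w(q',v')}=e^{-B\langle q-q',\,u_v-u_{v'}\rangle}\ge e^{-B\|x-x'\|^2}=k(x,x')^2.$$
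If both pairs are good, then $k(x,x')\le\frac3{2M}\max\{w(q,v'),w(q',v)\}$. As $3A/2=2a$, this gives
$$\min\{1,Ak(x,x')\}\le\frac2M\Bigl(\min\{M,aw(q,v')\}+\min\{M,aw(q',v)\}\Bigr). \tag{8}$$

*Step 3: take expectations.* Each of $(q,v')$ and $(q',v)$ has law $\pi\otimes\bar p$, so the right side of (8) has mean $4V/M$. Given that both pairs are good, $x$ and $x'$ are independent and identically distributed. Definition (5) therefore gives
$$\frac1{9\,\mathsf C_A}<\frac{J(\text{good})^2}{\mathsf C_A}\le\frac{4V}M<\frac1{9\,\mathsf C_A},$$
a contradiction. ∎

**Proof of Theorem 4.** Take $Q$ from Lemma 11. On its support, define
$$Y_q(v)=\min\Bigl\{1,\frac{ap_q(v)}{MQ(v)}\Bigr\}. \tag{9}$$
The covering property says that $\mathbb E_QY_q\ge1/M$. Choose $t=a/(5M)$, so that $tp_q/Q\ge Y_q/5$. Since $1-e^{-y/5}\ge0.18y$ on $[0,1]$,
$$\mathcal E_A(p_q,Q)\ge\frac{0.18-0.15}M\ge\frac1{60M}=\frac c{\mathsf C_A}.$$
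Apply Lemma 9. ∎

### A.4 Proof of Theorem 5

Let $L=\lfloor\mathsf H/16\rfloor$. Then $L\ge2$, $L\ge\mathsf H/24$ and $Lr\le N$.

*The points.* Draw $2L$ independent points from a minimizer in (5), and write $k_{lj}=k(x_l,x_j)$. If $\sum_{j\ne l}Ak_{lj}>1/4$, then also $\sum_{j\ne l}\min\{1,Ak_{lj}\}>1/4$. By Markov's inequality, this has probability at most $8L/\mathsf C_A\le1/2$. Some outcome thus has at least $L$ indices for which it does not occur. Keeping $L$ of them gives points with
$$\sum_{j\ne l}k_{lj}\le\frac1{4A}\qquad(1\le l\le L). \tag{10}$$

*The model.* Place $r$ main items at each $x_l$ and give them mass $\mu_v=1$. Place all remaining items at $x_1$, with mass $\mu_v=1/(9N)$. Set
$$b_v=\log\mu_v-\tfrac B2\|u_v\|^2.$$
Let $G_l$ be the group of items at $x_l$. Its total mass is at most $10r/9$.

Take the query $x_l$ and a main item of $G_l$ as the target. For $v\in G_j$, we have $e^{s_v-s_+}=\mu_vk_{lj}$. The target therefore has rank exactly $r$. Recall that $\gamma r/A=D(r)-1$.

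*Part (a).* Choose $l$ with $Q(G_l)\le1/L$. The sample misses $G_l$ with probability at least
$$(1-1/L)^K\ge e^{-2K/L}\ge e^{-48K/\mathsf H}.$$
Conditionally on this event, (10) bounds the mean of $\gamma e^{-s_+}\hat Z$ by
$$\frac\gamma{1-1/L}\cdot\frac{10r}9\cdot\frac1{4A}\le\frac59(D(r)-1).$$
By Markov's inequality, the conditional failure probability is at least $4/9$.

*Part (b).* Put $\omega_j=\sum_{v\in G_j}W_v\mu_v$. The scale constraint at the query $x_j$ gives
$$\mathbb E\omega_j\le\gamma\cdot\frac{10r}9\Bigl(1+\frac1{4A}\Bigr)\le\frac54\gamma r.$$
The budget constraint gives an index $l$ with $\mathbb P(\omega_l>0)\le K/L\le24K/\mathsf H$. At the query $x_l$, inequality (1) requires either $\omega_l>0$ or
$$\sum_{j\ne l}\omega_jk_{lj}\ge D(r)-1.$$
By (10), the left side has mean at most $\frac5{16}(D(r)-1)$. Markov's inequality and a union bound complete the proof. ∎

**Remark.** The map $x\mapsto(x,\sqrt{1-\|x\|^2})$ into the unit sphere does not decrease distances, so it preserves (10). If only the main items are kept, their biases become equal. Both lower bounds thus also hold for a cosine model without biases, in dimension $d+1$ and with $Lr\le N$ items.

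### A.5 Proof of Proposition 7

*Upper bounds.* For independent $x,y\sim\nu$, the variable $z=B\|x-y\|^2/2$ has mean $B(\mathbb E\|x\|^2-\|\mathbb Ex\|^2)\le B$. Lemma 10 gives the first upper bound.

For the second, let $\rho=\sqrt{\log A/(2B)}$. The usual volume argument partitions the ball into $n\le(1+2/\rho)^d$ cells of diameter at most $2\rho$. Two independent points share a cell with probability at least $1/n$, and in that case $Ak(x,y)\ge1$.

*Lower bounds.* Let $\nu$ be uniform on the sphere. The odd moments of $\langle x,y\rangle$ vanish, and
$$\mathbb E\langle x,y\rangle^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Thus $\mathbb Ek(x,y)\le e^{-B+B^2/(2d)}$, which proves the first lower bound.

Now let $\nu$ be uniform on the ball, and let $\zeta$ be a standard exponential variable. We have $\min\{1,Ae^{-z}\}=\mathbb P(z\le\log A+\zeta)$, and a ball of radius $\rho$ has $\nu$-measure at most $\rho^d$. The integral in (5) is therefore at most
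$$\mathbb E\Bigl(\frac{2(\log A+\zeta)}B\Bigr)^{d/2}\le\Bigl(\frac{2(\log A+d)}B\Bigr)^{d/2}.$$
The last step uses Cauchy–Schwarz, Minkowski's inequality in $L^d$, and $\|\zeta\|_d=(d!)^{1/d}\le d$. ∎

### A.6 Proof of Theorem 8

Throughout, $a=3A/4$.

*The anchored proposal is covering.* Let $M\ge\max\{1+B,e^B/a\}$. In the notation of the proof of Theorem 2(a),
$$F(p_{q_*},q)=\mathbb E\min\{M,aY/\bar y\}.$$
If $M\bar y\ge1$, then $Y\le1$ shows that this is at least $\min\{M\bar y,a\}\ge1$. Otherwise it is at least $M\,\mathbb E\min\{1,aY\}$, which is at least $1$ by Lemma 10 and Theorem 2(b). In particular, we may take $M=36\max\{1+B,e^B/A\}$.

By this and Lemma 11, it suffices to show that any $(M,a)$-covering proposal fails somewhere with probability at most $e^{\Gamma-K/(60M)}$.

*An exponential moment.* Put $n=d+1$ and $\tilde u_v=(u_v,1)$. For $\vartheta\in\mathbb R^n$ and $v$ in the support of $Q$, define
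$$f_\vartheta(v)=\min\Bigl\{1,\frac{ap_0(v)}{MQ(v)}e^{\langle\vartheta,\tilde u_v\rangle}\Bigr\}.$$
For $\vartheta_q=(Bq,-\log(Z(q)/Z(0)))$, this equals $Y_q$ from (9). Since $|\log(Z(q)/Z(0))|\le B$, we have $\|\vartheta_q\|^2\le2B^2$. Set
$$\Psi(\vartheta)=0.18K\,\mathbb E_Qf_\vartheta-\frac15\sum_if_\vartheta(v_i).$$
The inequality $e^{-y/5}\le1-0.18y$ on $[0,1]$ gives $\mathbb Ee^{\Psi(\vartheta)}\le1$.

*Gaussian perturbation.* Let $\sigma=1/10$, and define
$$\Pi=\mathcal N\bigl(0,(\sigma^2+2B^2/n)I\bigr),\qquad \Pi_q=\mathcal N(\vartheta_q,\sigma^2I).$$
The Gaussian relative entropy formula gives $\mathrm{KL}(\Pi_q\|\Pi)\le\Gamma$. The random variable $\Xi=\int e^\Psi d\Pi$ has mean at most $1$. By a change of measure and Jensen's inequality, every sample and every query satisfy
$$\log\Xi\ge\int\Psi\,d\Pi_q-\Gamma. \tag{11}$$

Under $\Pi_q$, the variable $X=\langle\vartheta-\vartheta_q,\tilde u_v\rangle$ is centered Gaussian with variance at most $0.02$. Hence
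$$\mathbb E\min\{1,e^X\}\ge1-\sqrt{\frac{0.02}{2\pi}}\ge0.94,\qquad \mathbb Ee^X\le1.011.$$
Use $\min\{1,ye^X\}\ge\min\{1,y\}\min\{1,e^X\}$ for a lower bound, and concavity of $\min\{1,\cdot\}$ for an upper bound. This yields
$$0.94\,Y_q(v)\le\int f_\vartheta(v)\,d\Pi_q(\vartheta)\le1.011\,Y_q(v).$$

*Conclusion.* Suppose that the loss fails for some query $q$ and some target with $A(r_+)\ge A$. By (6), $\sum_iY_q(v_i)<3K/(4M)$. Since $\mathbb E_QY_q\ge1/M$,
$$\int\Psi\,d\Pi_q\ge\frac KM\bigl(0.18\cdot0.94-0.15\cdot1.011\bigr)\ge\frac K{60M}.$$
By (11), $\Xi\ge e^{K/(60M)-\Gamma}$. Markov's inequality bounds the probability of this event by $e^{\Gamma-K/(60M)}$. ∎
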